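\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries When a Stronger Support Is Not Bought:\\
Comparative Statics of Entry under\\ Multi-Skew Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a share follows a geometric multi-skew Brownian motion, an investor who
plans to resell it buys on a subset $\Gamma$ of the support levels. We find
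sharp limits on the comparative statics of $\Gamma$. Strengthening a support
in $\Gamma$ never adds a point to $\Gamma$, but it can remove that very
support. With two supports and finitely many resistances, raising the lower
support's coefficient from $\beta$ to $\tilde\beta$ is guaranteed to keep it
in $\Gamma$ if and only if $\beta+\tilde\beta+3\beta\tilde\beta\le1$. In that
model these two laws are the only restrictions on the entry regions at
finitely many values of the coefficient. With $n$ levels, the largest
possible number of changes of $\Gamma$ as one support is strengthened has
exact order $n^2$. As the discount rate or the volatility varies, every
finite sequence of non-empty sets of supports occurs, for suitable strengths
and resistances.
\end{abstract}

\section{Introduction}

Let $S$ be a geometric Brownian motion with drift $\mu$ and volatility
$\sigma$ that receives local-time pushes at finitely many levels, upward at
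\emph{supports} and downward at \emph{resistances}. For a discount rate
$r>\max(\mu,0)$, Maeda~\cite{M} studies the exit and entry problems
\[
v(x)=\sup_\tau\E_x\bigl[e^{-r\tau}S_\tau\bigr],\qquad
u(x)=\sup_\tau\E_x\bigl[e^{-r\tau}W(S_\tau)\bigr],
\]
where $W:=v-g$, $g(x)=x$, and rewards vanish on $\{\tau=\infty\}$. He proves
that, when there is a support, the entry region $\Gamma:=\{u=W\}$ is a
non-empty set of supports, selected by a concave hull. He asks how $\Gamma$
depends on the skew coefficients, beginning with two supports, and how
complicated the hull becomes when there are many \cite[\S7(iii)]{M}.

For the seller the dependence is simple: a stronger support raises $v$, so
the waiting region can only grow. One might expect likewise that an investor
who buys at a support will still buy there after it is strengthened. This
fails already with two supports and no resistance
(Appendix~\ref{app:ex}). We prove monotonicity laws that do hold, and
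construct configurations showing how little more can be true.

\paragraph{Results.}
\begin{enumerate}
\item \emph{Three laws} (Theorem~\ref{thm:laws}). Raise the coefficient of a
support $q\in\Gamma$ from $\beta$ to $\tilde\beta$. Then no new point joins
$\Gamma$. If $q$ is the highest support, it stays in $\Gamma$. It also stays
if
\begin{equation}
\beta+\tilde\beta+3\beta\tilde\beta\le1,
\label{eq:key}
\end{equation}
provided that there are only two supports or that $q$ is still the only
support in its exit band.
\item \emph{Two supports: no further law} (Theorem~\ref{thm:two}). Let the
lower coefficient take finitely many increasing values. Every sequence of
entry regions that obeys these laws occurs for some choice of resistances.
In particular \eqref{eq:key} is sharp, and $1/3$ is the exact strength up to
which membership is always monotone. With three supports, any finite pattern
of membership occurs, at any strengths (Corollary~\ref{cor:three}).
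\item \emph{Discount rate and volatility} (Theorem~\ref{thm:market}). Fix
the positions of the supports and finitely many triples $(\mu,\sigma,r)$
with distinct values of $r/\sigma^2$. The entry regions at these triples can
be any non-empty sets of supports, for a single choice of strengths and
resistances.
\item \emph{Many supports} (Theorem~\ref{thm:count}). Take $k\ge2$ supports
among $n\ge k+4$ levels. As one support is strengthened, $\Gamma$ can change
$2(k-1)(n-k-3)$ times, and it never changes more than $Cnk$ times, with $C$
an absolute constant.
\end{enumerate}

\paragraph{Related literature.}
The closest work is \cite{M}, together with the December 2026 version of its
companion \cite{M2}, which solves the exit problem for any number of levels
and extends the hull to transaction costs. We take their descriptions of $v$
and $u$ as input. Both use the concave coordinate of Dayanik and
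Karatzas~\cite{DK}. Stopping with one skew point was treated by Alvarez and
Salminen~\cite{AS}. That the premium of a single support increases with its
strength is \cite[Lemma~5.3]{M}, which Lemma~\ref{lem:exit} extends. For a
mean-reverting price, Leung and Li~\cite{LL} prove monotonicity of trading
thresholds in the transaction costs. We know of no earlier result on how the
set $\Gamma$ moves with the skew coefficients, the discount rate or the
volatility.

Two analogies should be credited. The return of a discarded choice as the
interest rate rises is the reswitching of capital theory~\cite{Sam}. And the
convex hull of $n$ points moving with freely chosen velocities can change
quadratically often~\cite{AGHV}. That construction is not available here,
where all the points come from one exit problem and only one coefficient
moves.

\paragraph{Outline.}
Section~\ref{sec:setting} states the results we use, and
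Section~\ref{sec:laws} proves the three laws. Section~\ref{sec:two} builds
clusters of levels with a prescribed premium and settles the case of two
supports. Section~\ref{sec:market} applies the clusters to $r$ and $\sigma$.
Section~\ref{sec:count} counts the changes of $\Gamma$, and
Section~\ref{sec:concl} concludes. Appendix~\ref{app:ex} gives an example
that can be checked by hand.

\section{Setting}
\label{sec:setting}

\subsection{The process}

A \emph{market} is a triple $(\mu,\sigma,r)$ with $\sigma>0$ and
$r>\max(\mu,0)$. A \emph{configuration} is a finite set
$Z\subset(0,\infty)$ of levels with coefficients
$\beta_z\in(-1,1)\setminus\{0\}$. The price solves
\[
dS_t=\mu S_t\,dt+\sigma S_t\,dB_t+\sum_{z\in Z}\beta_z\,d\ell^z_t(S),
\]
with $\ell^z$ the symmetric local time. Put
\[
\theta_z:=\frac{1+\beta_z}{1-\beta_z},\qquad
\Theta(x):=\prod_{z\le x}\theta_z,\qquad
\gamma:=\frac{2\mu}{\sigma^2},\qquad c:=\frac{2r}{\sigma^2}.
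\]
Supports have $\theta_z>1$ and resistances have $\theta_z<1$. We always
assume that there is a support. A function $h$ is \emph{harmonic}
($r$-harmonic in \cite{M}) if $h$ and $\Theta h'$ are continuous and,
off $Z$,
\begin{equation}
\bigl(x^\gamma\Theta h'\bigr)'=c\,x^{\gamma-2}\Theta h .
\label{eq:ode}
\end{equation}
Between levels, $h$ is a combination of $x^{\alpha_1}$ and $x^{\alpha_2}$,
where $\alpha_1<0<1<\alpha_2$ solve $\alpha(\alpha-1)+\gamma\alpha=c$.
\emph{Superharmonic} and \emph{subharmonic} functions are continuous and
satisfy \eqref{eq:ode} with $\le$ and $\ge$, as measures.

Let $\psi$ and $\varphi$ be the harmonic functions equal to $x^{\alpha_2}$
near $0$ and to $x^{\alpha_1}$ near $\infty$, respectively. They are
positive, $\psi'>0>\varphi'$, and $F:=\psi/\varphi$ maps $(0,\infty)$ onto
itself. Write $\hat f:=(f/\varphi)\circ F^{-1}$.

\subsection{The exit and entry solutions as input}

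\begin{proposition}[{\cite[Lemmas~2.12, 2.13, Thms.~3.1, 5.2]{M2};
\cite[Thm.~3.3]{M}}]
\label{prop:input}
\leavevmode
\begin{enumerate}
\item[(i)] A piecewise smooth $f$ is harmonic, superharmonic or subharmonic
on an interval exactly when $\hat f$ is affine, concave or convex on its
image. The function $\hat g$ is strictly concave between levels, with convex
corners at supports and concave corners at resistances.
\item[(ii)] $v$ is the least superharmonic majorant of $g$. The set
$\{v>g\}$ contains every support. Its components, the \emph{bands}, are
finite in number and have compact closure in $(0,\infty)$. On each band $v$
is harmonic, with smooth fit at any end that is not a level.
\item[(iii)] $W$ is subharmonic on every interval free of supports, and $u$
is its least superharmonic majorant. The function $\hat u$ is the
\emph{hull}, meaning the least non-negative concave majorant on
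$[0,\infty)$, of the points $(F(p),W(p)/\varphi(p))$ with $p$ a support. The
set $\Gamma$ is non-empty and consists of the supports whose points lie on
the hull.
\end{enumerate}
\end{proposition}

We record some consequences. A superharmonic majorant of $g$ that differs
from $g$ only on finitely many relatively compact open intervals, and is
harmonic on them, equals $v$. On a band $(a,b)$ we have $v'>0$, by
$v'(a^+)\ge1$ and \eqref{eq:ode}. Taking supporting lines of the hull,
\begin{equation}
p\in\Gamma\iff
\begin{array}{l}
\text{some harmonic $h\ge0$ on $(0,\infty)$ has $h(p)=W(p)$}\\
\text{and $h\ge W$ at every support.}
\end{array}
\label{eq:crit}
\end{equation}
In particular, with maxima taken over the supports,
\begin{equation}
\begin{aligned}
\text{the lowest support is in $\Gamma$}&\iff\text{it maximises }W/\psi,\\
\text{the highest support is in $\Gamma$}&\iff\text{it maximises }W/\varphi.
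\end{aligned}
\label{eq:ends}
\end{equation}
Call a finite family of points in $(0,\infty)^2$ with distinct abscissae
\emph{stable} if each is either a breakpoint of its hull or strictly below
it. Small perturbations of a stable family do not change which points lie on
the hull. Rescaling an axis never does.

\section{Strengthening one support: three laws}
\label{sec:laws}

Fix a support $q$ and vary only its coefficient $\beta$. Put
\[
t:=\frac{1-\beta}{1+\beta}\in(0,1),\qquad s:=W(q).
\]
A tilde marks the objects belonging to a larger coefficient $\tilde\beta$,
so $\tilde t<t$. Clearing denominators shows that \eqref{eq:key} is
equivalent to $t+\tilde t\ge1$.

The \emph{sides} of $q$ are $(0,q]$ and $[q,\infty)$. Harmonicity on a side
does not involve $t$, which enters only through the condition
$h'(q^+)=t\,h'(q^-)$. Let $f_0,f_1$ be harmonic on each side, with
$f_0(q)=f_1'(q^\pm)=1$ and $f_1(q)=f_0'(q^\pm)=0$. By \eqref{eq:ode},
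$f_0\ge1$ and $f_1(x)$ has the sign of $x-q$. The positive numbers
\[
\kappa_-:=\psi'(q^-)/\psi(q),\qquad \kappa_+:=-\varphi'(q^+)/\varphi(q)
\]
do not depend on $t$. Since $\psi,\varphi>0$, the ratio $f_0/|f_1|$ exceeds
$\kappa_-$ below $q$ and $\kappa_+$ above $q$. For $a<q<b$ define
\[
\Lambda_a(s):=\frac{(q+s)f_0(a)-a}{|f_1(a)|},\qquad
R_b(s):=\frac{b-(q+s)f_0(b)}{f_1(b)},
\]
and put $\Lambda:=\inf_{a<q}\Lambda_a$ and $R:=\sup_{b>q}R_b$. Thus
$\Lambda_a(s)$ and $R_b(s)$ are the slopes at $q$ of the harmonic functions
joining $(q,q+s)$ to $(a,a)$ and to $(b,b)$.

\begin{lemma}[the seller's response]
\label{lem:exit}
\leavevmode
\begin{enumerate}
\item[(a)] $v'(q^-)=\Lambda(s)>0$ and $v'(q^+)=R(s)=t\Lambda(s)$. The
infimum and supremum are attained at the ends of the band of $q$. The
premium $s$ is continuous and strictly decreasing in $t$.
\item[(b)] $0\le\tilde W-W\le\tilde s-s$. This difference vanishes outside
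the band of $q$ at $\tilde t$, and it is subharmonic on each side of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By concavity, $(q+s)f_0+v'(q^-)f_1\ge v\ge g$ on $(0,q]$, with equality
at the lower end of the band. This gives the formula for $v'(q^-)$, and the
other side is the same. Harmonicity at $q$ gives $R(s)=t\Lambda(s)$.

The function $\Lambda$ is concave and non-decreasing, and $R$ is convex with
slopes at most $-\kappa_+$. On the smallest interval containing all attained
values of $s$, both are therefore finite and positive, and $R/\Lambda$ is
strictly decreasing. Since $R(s)/\Lambda(s)=t$, it maps that interval
bijectively onto $(0,1)$. Its inverse $t\mapsto s$ is continuous and
strictly decreasing.

(b) On each side, $v$ is the least superharmonic majorant of $g$ with value
at least $q+s$ at $q$, because it is harmonic on each component of
$\{v>g\}\setminus\{q\}$. Hence $v\le\tilde v$. Positive constants are
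superharmonic, so also $\tilde v\le v+\tilde s-s$. Let $(\tilde a,\tilde b)$
be the band of $q$ at $\tilde t$. Both $v$ and $\tilde v$ equal $g$ at its
ends. On $(0,\tilde a]$ and on $[\tilde b,\infty)$ both are then the least
superharmonic majorant of $g$, so they agree there. On $[\tilde a,q]$ and
$[q,\tilde b]$ the difference is harmonic minus superharmonic. Finally, a
non-negative convex function stays convex when continued by zero past an
end at which it vanishes.
\end{proof}

Let $u^q$ be the least majorant of $W$ that is superharmonic on each side of
$q$. By Proposition~\ref{prop:input}(iii), it is obtained by forming the
hull separately on the two sides, with the point of $q$ included in both.
Let $\Gamma^q$ be the set of supports at which $u^q=W$. Then $q\in\Gamma^q$,
and $\Gamma\subset\Gamma^q$ because $W\le u^q\le u$. If $q\in\Gamma$, the
full hull passes through the point of $q$, so $u^q=u$ and $\Gamma^q=\Gamma$.

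\begin{lemma}[the one-sided hulls]
\label{lem:sided}
$\tilde\Gamma^q\subset\Gamma^q$.
\end{lemma}

\begin{proof}
Let $p\in\tilde\Gamma^q\setminus\{q\}$ and work on the side containing $p$.
There is a harmonic $h\ge\tilde W$ with equality at $p$. By
Lemma~\ref{lem:exit}(b) there is a harmonic $h_1\le\tilde W-W$ with equality
at $p$. Then $h-h_1$ is a harmonic majorant of $W$ that touches it at $p$.
\end{proof}

\begin{theorem}[three laws]
\label{thm:laws}
Let $q\in\Gamma$, and raise its coefficient from $\beta$ to $\tilde\beta$.
\begin{enumerate}
\item[(a)] $\tilde\Gamma\subset\Gamma$.
\item[(b)] If $q$ is the highest support, then $q\in\tilde\Gamma$.
\item[(c)] Assume \eqref{eq:key}. If the band of $q$ at $\tilde\beta$
contains no other support, or if there are only two supports, then
$q\in\tilde\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\tilde\Gamma\subset\tilde\Gamma^q\subset\Gamma^q=\Gamma$.

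(b) Below $q$ the ratio $\varphi/\varphi(q)=f_0+\kappa_+|f_1|/t$ is at least
$1$ and grows as $t$ falls. By \eqref{eq:ends} and Lemma~\ref{lem:exit}(b),
every support $p<q$ has
\[
\tilde W(p)\le s\,\frac{\varphi(p)}{\varphi(q)}+\tilde s-s
\le\tilde s\,\frac{\tilde\varphi(p)}{\tilde\varphi(q)} .
\]

(c) \emph{Step 1: $q$ is alone in its band at $\tilde t$.} Let $(a,b)$ be
its band at $t$, which also contains no other support. Then $g$ is
superharmonic on $[a,q]$ and on $[q,b]$, so it lies above its harmonic
interpolants there. This gives $R_b(0)\le1\le\Lambda_a(0)$. The affine
function $\Lambda_a-R_b$ is thus non-negative at $0$, and
\[
(1-\tilde t)\Lambda(\tilde s)\le(\Lambda_a-R_b)(\tilde s)
\le\frac{\tilde s}{s}(\Lambda_a-R_b)(s)=\frac{\tilde s}{s}(1-t)\Lambda(s).
\]
Since $\Lambda(\tilde s)\ge\Lambda(s)$ and
$\tilde t(1-\tilde t)-t(1-t)=(t-\tilde t)(t+\tilde t-1)\ge0$, we obtain
\begin{equation}
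\frac{\tilde s}{s}\ge\frac{1-\tilde t}{1-t}\ge\frac{t}{\tilde t}.
\label{eq:ratio}
\end{equation}
Take $h$ from \eqref{eq:crit} for the point $q$. For some $\lambda$ it
equals $sf_0+\lambda f_1$ below $q$ and $sf_0+t\lambda f_1$ above. Define
\[
\tilde h:=\tilde sf_0+(t/\tilde t)\lambda f_1\ \text{ below }q,\qquad
\tilde h:=\tilde sf_0+t\lambda f_1\ \text{ above }q .
\]
This function is harmonic for $\tilde t$, and $\tilde h(q)=\tilde s$. Above
$q$ it is at least $h$. Below $q$ it is at least $(t/\tilde t)h\ge h$, by
\eqref{eq:ratio}. As $\tilde W=W$ at the other supports, \eqref{eq:crit}
gives $q\in\tilde\Gamma$.

\emph{Step 2: reduction for two supports $L<H$.} By (b) we may take $q=L$.
Call a value of $t$ \emph{separated} if $W$ vanishes somewhere in $[L,H]$,
and \emph{joined} if $v$ is harmonic on $(L,H)$. Every value has at least
one of these properties, and both are closed conditions by
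Lemma~\ref{lem:exit}. If $\tilde t$ is separated, Step~1 applies. If
$\tilde t$ is joined and $t$ is not, then by connectedness some
$t^*\in[\tilde t,t)$ has both properties. Since $t+t^*\ge1$, Step~1 shows
that $L$ is an entry point at $t^*$. So it suffices to treat two joined
values.

\emph{Step 3: joined values.} At a joined value,
$W(H)=(L+s)f_0(H)+R(s)f_1(H)-H$. Also
$\psi(H)/\psi(L)=f_0(H)+t\kappa_-f_1(H)$. Using $t=R(s)/\Lambda(s)$, the
criterion \eqref{eq:ends} for $L\in\Gamma$ becomes
\begin{equation}
R(s)\Bigl(1-\frac{\kappa_-s}{\Lambda(s)}\Bigr)\le\frac{H-Lf_0(H)}{f_1(H)} .
\label{eq:joined}
\end{equation}
There is no support below $L$, so every $\Lambda_a$ has $\Lambda_a(0)\ge1$,
and its slope exceeds $\kappa_-$. Hence $\Lambda(s)/s$ is non-increasing and
at least $\kappa_-$. Both factors on the left of \eqref{eq:joined} are
therefore non-negative and non-increasing in $s$. The right side is
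constant, so the inequality passes from $s$ to $\tilde s$.
\end{proof}

\begin{remark}[the upper of two supports]
By (a) and (b), with two supports $L<H$ an increase of $\beta_H$ can move
$\Gamma$ only forward along the list $\{L\}$, $\{L,H\}$, $\{H\}$.
\end{remark}

\section{Two supports: no further law}
\label{sec:two}

\subsection{Clusters with a prescribed premium}

Fix $M\in\{0,1\}$ and put $\chi:=1+Mc$. A \emph{profile} is a positive
right-continuous step function $\vartheta$ on $[0,\infty)$ with finitely
many jumps and final value $\vartheta_\infty<\chi$, such that for some
$\xi_0>0$
\[
\vartheta>\chi\ \text{ on }[0,\xi_0),\qquad
\vartheta\le\chi\ \text{ and $\vartheta$ is non-increasing on }[\xi_0,\infty).
\]
Let $\xi_*$ exceed its last jump. For small $\delta>0$, the \emph{cluster}
at a price $p$ is the set of levels, with their coefficients, determined by
\[
\frac{\Theta(x)}{\Theta(p^-)}=\vartheta\Bigl(\frac{x-p}{\delta}\Bigr)
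+\frac{Mp}{\delta^2}\,\mathbf 1_{[p,\,p+\delta^2)}(x),
\qquad p\le x\le p+\delta\xi_* .
\]
The level $p$ is a support, and it is the only support of the cluster if
$\vartheta$ is non-increasing. When $M=1$, the cluster starts with a narrow
trap in which the price is delayed.

\begin{lemma}[clusters]
\label{lem:cluster}
Let the configuration consist of clusters at finitely many fixed prices,
each with its own profile. For each cluster and $0\le\xi<\xi_0$, as
$\delta\downarrow0$,
\[
\frac{W(p+\delta\xi)}{\delta}\to\int_\xi^\infty
\Bigl(1-\frac{\chi}{\vartheta(\eta)}\Bigr)^{+}d\eta,\qquad
\psi(p+\delta\xi)\to\psi_0(p),\qquad\varphi(p+\delta\xi)\to\varphi_0(p).
\]
Here $\psi_0,\varphi_0$ are continuous, are normalised like $\psi,\varphi$,
solve \eqref{eq:ode} with constant $\Theta$ between the prices, and satisfy
at each price
\begin{equation}
\vartheta_\infty h'(p^+)=h'(p^-)+Mc\,h(p)/p .
\label{eq:jump}
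\end{equation}
Both are positive, $\psi_0$ is strictly increasing and $\varphi_0$ is
strictly decreasing.
\end{lemma}

\begin{proof}
\emph{Step 1: crossing a cluster.} Normalise $\Theta(p^-)=1$. On the
cluster, $1/\Theta$ is bounded and $\int\Theta\,dx=Mp+O(\delta)$. Let $h$ be
harmonic, with $h(p)$ and $h'(p^-)$ bounded. Integrating \eqref{eq:ode}
gives $\sup|h'|\le C(1+\sup|h|)$ on the cluster, while
$\sup|h-h(p)|\le\delta\xi_*\sup|h'|$. So $h'=O(1)$ and $h=h(p)+O(\delta)$.
Inserting this in the integrated equation gives
\begin{equation}
\Theta(x)h'(x)=h'(p^-)+Mc\,h(p)/p+O(\delta),
\qquad p+\delta^2<x\le p+\delta\xi_* .
\label{eq:flux}
\end{equation}
Thus the matrix carrying $(h,h')$ across the cluster converges to the
invertible matrix described by \eqref{eq:jump}. This proves the convergence
of $\psi$ and $\varphi$. Both \eqref{eq:ode} and \eqref{eq:jump} preserve
$h>0$, $h'>0$ going upward, and $h>0$, $h'<0$ going downward. This gives the
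last sentence of the lemma.

\emph{Step 2: the band.} Put $w_0:=\int_0^{\xi_0}(1-\chi/\vartheta)>0$. The
harmonic function with smooth fit to $g$ at a point $a$ just below $p$
dominates $g$ on $[a,p]$. By strict concavity of $\hat g$, its value at $p$
decreases continuously and strictly to $p$ as $a\uparrow p$. For
$w\in[0,w_0+1]$ let $h_w$ be the one with $h_w(p)=p+\delta w$. Then $a\to p$
and $h_w'(p^-)\to1$, uniformly in $w$. By \eqref{eq:flux},
\begin{equation}
\frac{(h_w-g)(p+\delta\xi)}{\delta}\to
w-\int_0^\xi\Bigl(1-\frac\chi\vartheta\Bigr)
\label{eq:shoot}
\end{equation}
uniformly in $w$ and in $\xi\in[0,\xi_*]$. The minimum over $\xi$ of the
left side is continuous in $w$ and tends uniformly to $w-w_0$. It therefore
vanishes at some $w_\delta\to w_0$. Let $b$ be a price at which this zero
minimum is attained.

For $w=w_0$ the right side of \eqref{eq:shoot} is positive on $[0,\xi_0)$
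and at $\xi_*$. So for small $\delta$, the point $b$ lies above every
support of the cluster and below $p+\delta\xi_*$. Replace $g$ by
$h_{w_\delta}$ on $[a,b]$, and do the same at every cluster. The resulting
function dominates $g$. It has smooth fit at $a$, it is superharmonic at $b$
because $g\le h_{w_\delta}$ just above $b$, and no support lies outside the
intervals $(a,b)$. Hence it is $v$, and \eqref{eq:shoot} gives the limit of
$W/\delta$.
\end{proof}

\subsection{The classification}

\begin{theorem}[all sequences of entry regions]
\label{thm:two}
Fix a market, prices $L<H$ and $\beta_H\in(0,1)$. Let
$0<\beta_1<\dots<\beta_m<1$, and let $A_1,\dots,A_m$ be non-empty subsets of
$\{L,H\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a finite set of resistances such that, with $L$ and $H$
as the only supports, $\Gamma=A_i$ when $\beta_L=\beta_i$, for every $i$.
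\item[(b)] For all $i<j$:
\begin{enumerate}
\item[(i)] if $A_i=\{L\}$, then $A_j=\{L\}$;
\item[(ii)] if $L\in A_i$ and $\beta_i+\beta_j+3\beta_i\beta_j\le1$, then
$L\in A_j$.
\end{enumerate}
\end{enumerate}
In (a), $m+3$ resistances suffice.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:laws} shows that (a) implies (b). Assume (b), and put
$t_i:=(1-\beta_i)/(1+\beta_i)$, so that $t_0:=1>t_1>\dots>t_m$.

\emph{Step 1: the premia available.} Let $Q$ be convex and piecewise linear
on $[0,1]$, with $Q(1)=0$ and $Q'(1^-)<0$. Then
\[
Q(t)=\sum_jd_j(1-t/\vartheta_j)^+,\qquad d_j>0,
\]
where $\vartheta_0=1$ and $\vartheta_1>\vartheta_2>\cdots$ are its
breakpoints. Take $\eps>0$ smaller than $t_m$ and than every breakpoint. Let
$\vartheta$ take the values $\vartheta_j$ on consecutive intervals of
lengths $d_j$, and the value $\eps$ afterwards.

Use $M=0$, and place at $L$ the cluster with profile $\vartheta/t$, where
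$t\in\{t_1,\dots,t_m\}$. Then $\theta_L=1/t$, the resistances do not depend
on $t$, and $W(L)/\delta\to Q(t)$. At $H$ use the profile equal to
$\theta_H$ on $[0,d)$ and to $1/2$ afterwards. Lemma~\ref{lem:cluster} gives
\[
\frac{\psi(H)}{\psi(L)}\to C_0+\frac{C_1t}{\eps},\qquad
\frac{\varphi(L)}{\varphi(H)}\to C_2,
\]
where $C_0,C_1,C_2>0$ depend only on the market and on $L,H$. Choose $d$ so
that $W(H)/\delta\to C_1/\eps$. By \eqref{eq:ends}, for small $\delta$,
\begin{equation}
L\in\Gamma\iff Q(t)\Bigl(t+\frac{\eps C_0}{C_1}\Bigr)>1,\qquad
H\in\Gamma\iff Q(t)<\frac{C_1C_2}{\eps},
\label{eq:tests}
\end{equation}
each equivalence being valid unless its comparison is an equality.

\emph{Step 2: weaving $Q$ around $1/t$.} For each $i$ with $L\in A_i$ put
\begin{equation}
\zeta_i:=\min(2t_i,1),\qquad
Q_i(t):=\frac{(\zeta_i-t)^+}{t_i(\zeta_i-t_i)} .
\label{eq:Qi}
\end{equation}
The set on which $tQ_i(t)\ge1$ is $\{t_i\}$ if $t_i\le\frac12$, and
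$[1-t_i,t_i]$ otherwise. By (ii), every $t_j$ in this set has $L\in A_j$.
Let $Q(t):=\max_iQ_i(t)+\eta(1-t)$, an empty maximum being $0$. For small
$\eta>0$,
\[
t_jQ(t_j)>1\ \text{ if }L\in A_j,\qquad t_jQ(t_j)<1\ \text{ if }L\notin A_j .
\]
For small $\eps$, the tests \eqref{eq:tests} at $t_j$ then give $\{L,H\}$ if
$L\in A_j$ and $\{H\}$ otherwise.

\emph{Step 3: removing $H$.} Suppose that $A_i=\{L\}$ for some $i$, and take
the least such $i$. By (i), $A_j=\{L\}$ exactly for $j\ge i$. Keep $\eps$,
choose $\zeta\in(t_i,t_{i-1})$, and add to $Q$ a large multiple of
$(\zeta-t)^+$. Nothing changes at $t_j$ for $j<i$, and for $j\ge i$ the
tests now give $\{L\}$. The final $Q$ has at most $m+1$ breakpoints. So
there are at most $m+2$ resistances near $L$, and one near $H$.
\end{proof}

Condition \eqref{eq:key} holds whenever $\beta<\tilde\beta\le1/3$ and fails
whenever $1/3\le\beta<\tilde\beta$. So $L$ cannot leave $\Gamma$ while
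$\beta_L$ rises to $1/3$, but on any interval above $1/3$ it can be made to
leave and return as often as we please. A third support removes the
threshold.

\begin{corollary}[three supports]
\label{cor:three}
Fix a market, strengths $0<\beta_1<\dots<\beta_m<1$ and any
$I\subset\{1,\dots,m\}$. There is a configuration with three supports whose
lowest support $L$ lies in $\Gamma$ at $\beta_L=\beta_i$ exactly for
$i\in I$.
\end{corollary}

\begin{proof}
For $i\in I$ define $Q_i$ by \eqref{eq:Qi} with $\zeta_i:=2t_i$, so that
$tQ_i(t)\ge1$ only at $t_i$. As in Step~1, the function
$\max_iQ_i(t)+\eta(2-t)$ on $[0,2]$ is represented by a non-increasing step
function, now starting at $2$. Precede it by a step of height $1$ and length
$\eta$, end it with $\eps$, and divide by $t$. This is a profile for every
$t=t_j$, and it creates one further support, at $L+\delta\eta$. Only
$\theta_L$ depends on $t$. The limiting premium at $L$ is
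$Q(t)=\max_iQ_i(t)+\eta(3-2t)$. At the new support it is smaller by
$\eta(1-t)$, and the limit of $\psi$ is the same. So by \eqref{eq:ends} the
first test in \eqref{eq:tests} still applies. Take $\eta$, $\eps$ and
$\delta$ small, in that order.
\end{proof}

\section{The discount rate and the volatility}
\label{sec:market}

Raising $r$ lowers $v$, so the seller's waiting region can only shrink. The
entry region obeys no such rule.

\begin{theorem}[arbitrary responses to the market]
\label{thm:market}
Fix $k$ distinct prices and $m$ markets $(\mu_i,\sigma_i,r_i)$ with distinct
values of $r_i/\sigma_i^2$. Let $A_1,\dots,A_m$ be any non-empty sets of
these prices. There is one configuration, with exactly these prices as
supports and with $k(m+1)$ resistances, whose entry region in market $i$ is
$A_i$ for every $i$.
\end{theorem}

\begin{proof}
Use $M=1$. Order the markets so that $\chi_i:=1+2r_i/\sigma_i^2$ increases,
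and choose numbers with
$\chi_1<\vartheta_1<\chi_2<\dots<\chi_m<\vartheta_m$. At each price $p$ use
the step function with successive values
$\vartheta_m,\dots,\vartheta_1,1$, where $\vartheta_j$ is taken on an
interval of length $d_{p,j}>0$. It is a profile in every market, and its
cluster has one support and $m+1$ resistances. The limits
$\psi_{0,i},\varphi_{0,i}$ of Lemma~\ref{lem:cluster} in market $i$ do not
depend on the lengths.

Put $y_{p,i}:=\psi_{0,i}(p)/\varphi_{0,i}(p)$, which is strictly increasing
in $p$. Let $w_{p,i}:=\varphi_{0,i}(p)\sqrt{y_{p,i}}$ for $p\in A_i$, and
let $w_{p,i}>0$ be very small otherwise. The square root is strictly concave
and increasing. So for each $i$ the points
$(y_{p,i},w_{p,i}/\varphi_{0,i}(p))$ form a stable family, and those on the
hull are the ones with $p\in A_i$.

Now take $d_{p,j}:=\eps^jw_{p,j}/(1-\chi_j/\vartheta_j)$. In market $i$,
\[
\lim_{\delta\downarrow0}\frac{W(p)}{\delta}
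=\sum_{j\ge i}d_{p,j}\Bigl(1-\frac{\chi_i}{\vartheta_j}\Bigr)
=\eps^i\bigl(w_{p,i}+O(\eps)\bigr).
\]
The common factor $\delta\eps^i$ does not affect the hull. Choose $\eps$
small and then $\delta$ small.
\end{proof}

\section{Many supports: the number of changes}
\label{sec:count}

Fix a market. Say that $\Gamma$ \emph{changes $N$ times} as a support is
strengthened if there are $N+1$ increasing values of its coefficient in
$(0,1)$ such that consecutive values give different entry regions. Let
$N(n,k)$ be the supremum of such $N$ over all configurations with $n$
levels, $k$ of them supports, and all choices of the support.

\begin{theorem}[the number of changes]
\label{thm:count}
There is an absolute constant $C$ such that, in every market and for all
$k\ge2$ and $n\ge k+4$,
\[
2(k-1)(n-k-3)\le N(n,k)\le Cnk .
\]
In particular $\max_kN(n,k)$ has exact order $n^2$.
\end{theorem}

\subsection{The lower bound}

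We first show that any increasing polygon can play the part of $\hat g$. Let
$G$ be continuous and piecewise linear on $[0,Y]$, with $G(0)=0$ and
positive slopes. Let $V$ be its least concave majorant on $[0,Y]$. For each
corner $y$ put a level at $1+\delta G(y)$ with $\theta=G'(y^+)/G'(y^-)$. Add
resistances with $\theta=\delta^2$ at $1$ and at $\bar z:=1+\delta G(Y)$.

\begin{lemma}[polygons]
\label{lem:polygon}
As $\delta\downarrow0$, after rescaling the axes, the points
$(F(p),W(p)/\varphi(p))$ of the supports converge to the points
$(y,V(y)-G(y))$ of the convex corners of $G$.
\end{lemma}

\begin{proof}
On $[1,\bar z]$ use the coordinate $y$, with $x=1+\delta G(y)$. There
$\Theta$ is proportional to $G'$. So a harmonic $h$ has continuous
derivative $h_y$ and satisfies
\[
(x^\gamma h_y)_y=c\,\delta^2G'(y)^2x^{\gamma-2}h .
\]
Rescale $\varphi$ so that $\varphi(\bar z)=1$. The transmission condition at
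$\bar z$ gives $\varphi_y=O(\delta^3)$ at $y=Y$. Hence
$\varphi_y=O(\delta^2)$ and $\varphi=1+O(\delta^2)$ on $[0,Y]$. Rescale
$\psi$ so that $\psi_y=1$ at $y=0$. The transmission condition at $1$ gives
$\alpha_2\psi(1)=\psi'(1^-)=\delta/G'(0^+)$. Hence $\psi_y=1+O(\delta)$ and
$\psi=y+O(\delta)$. On $[1,\bar z]$ we therefore have
\begin{equation}
F=y+O(\delta),\qquad g/\varphi=1+\delta G(y)+O(\delta^2),
\label{eq:poly}
\end{equation}
and the slope of $\hat g$ is $\delta G'(y)(1+O(\delta))$.

In general that slope equals
$(\varphi-x\varphi')/(\varphi\psi'-\varphi'\psi)$. At $1^-$ it has order
$\delta^{-1}$, because $\varphi'(1^-)=O(\delta^3)$. At $\bar z^+$ it has
order $\delta^3$, because $\psi'(\bar z^+)$ has order $\delta^{-3}$. The
least concave majorant of $\hat g$ on $F([1,\bar z])$ has slopes of exact
order $\delta$. Continued by $\hat g$ on both sides, it is thus concave for
small $\delta$, and so it is $\hat v$. By \eqref{eq:poly},
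$W/(\delta\varphi)\to V-G$ uniformly in $y$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:count}]
\emph{Step 1: the polygon.} Put $m:=n-k-2\ge2$ and choose
$0=\eta_0<\dots<\eta_m=\frac1{10}$. For $j\ge1$ let
$\tau_j:=\sqrt{(1-\eta_j)/\eta_j}-1$, so that $\tau_1>\dots>\tau_m=2$. For
$D\in(\frac12,1)$ let $P$ be the polygon on $[0,2]$ with vertices
\[
\Bigl(\eta_j,\,2\sqrt{\eta_j(1-\eta_j)}\Bigr)\quad(0\le j\le m),\qquad
\bigl(1,\tfrac{12}5-D\bigr),\qquad\bigl(2,\tfrac{22}5\bigr).
\]
It is increasing, with concave corners at $\eta_1,\dots,\eta_m$ and a convex
corner at $1$. Its slopes on $[0,\frac1{10}]$ exceed $\frac83$, and the
first is $2(1+\tau_1)$.

Let $\omega$ be a concave polygon on $[0,1]$ that vanishes at both ends, has
corners $y_1<\dots<y_{k-2}$, and has slopes of modulus less than $\frac16$.
For $\tau\in[2,\tau_1]$ define
\[
G(y):=y-\omega(y)\quad(0\le y\le1),\qquad
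G(1+\tau\eta):=1+P(\eta)\quad(0\le\eta\le2).
\]
The convex corners of $G$ are $y_1,\dots,y_{k-2}$, $y_{k-1}:=1$ and
$1+\tau$. The associated configuration has $k$ supports and $m+2$
resistances. Only one of its data depends on $\tau$: the support $q$
belonging to $y=1$ has $\theta_q$ proportional to $1/\tau$.

\emph{Step 2: the premia.} Consider the line through the vertices of $G$
with $\eta=\frac1{10}$ and $\eta=2$. It has slope $2/\tau$ and height
$\frac75-\frac2\tau>0$ at $y=0$, and it dominates $G$. Hence
$(V-G)(1+\tau)=D$. Moreover the steepest chord of $G$ from the origin ends at
some $\eta\le\frac1{10}$. So on $[0,1]$,
\[
(V-G)(y)=\frac{\Phi(\tau)}{1+\tau}\,y+\omega(y),\qquad
\Phi(\tau):=(1+\tau)\max_{0\le\eta\le1/10}\frac{P(\eta)-\tau\eta}{1+\tau\eta}.
\]
For $\eta\le\frac1{10}$, concavity and the inequality of arithmetic and
geometric means give
\[
P(\eta)\le2\sqrt{\eta(1-\eta)}\le\frac{1-\eta}{1+\tau}+(1+\tau)\eta
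=\tau\eta+\frac{1+\tau\eta}{1+\tau}.
\]
Equality holds throughout exactly when $(\eta,\tau)=(\eta_j,\tau_j)$ for
some $j\ge1$. Thus $\Phi\le1$, with equality exactly at
$\tau_1,\dots,\tau_m$. Pick $\tau_j^*\in(\tau_{j+1},\tau_j)$ for $j<m$.
Since $\Phi$ does not depend on $D$, we can fix $D\in(\frac12,1)$ above
every $\Phi(\tau_j^*)$.

\emph{Step 3: the hull.} The origin and the points over
$y_1,\dots,y_{k-1}$ form a strictly concave chain, all of whose heights are
below $\frac12<D$. Let $e_i(\tau)$ be the height at $1+\tau$ of the line
containing its $i$th edge. The $e_i$ are continuous and
$e_1>\dots>e_{k-1}$. Put $e_0:=\infty$ and $e_k:=-\infty$. If
$e_i>D>e_{i+1}$, the family of $k$ points is stable, and those on the hull
are the ones over $y_1,\dots,y_i$ and $1+\tau$.

As the slopes of $\omega$ tend to $0$, each of $e_1,\dots,e_{k-1}$ tends
uniformly to $\Phi$. Take them so small that the case $i=k-1$ holds at every
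$\tau_j$ and the case $i=0$ at every $\tau_j^*$. Between two neighbouring
such values each case $0<i<k-1$ also occurs, at a point where
$(e_i+e_{i+1})/2=D$. So each of these $2(m-1)$ intervals contributes $k-1$
changes. Only finitely many values of $\tau$ are involved. By stability and
Lemma~\ref{lem:polygon}, a single small $\delta$ realises all
$2(m-1)(k-1)$ changes.
\end{proof}

\subsection{The upper bound}

We use the o-minimality of the real exponential field \cite{Wil}, in the
following form \cite[Ch.~3]{vdD}. For each first-order formula in
$+,\cdot,<,\exp$ with a variable $s$ and real parameters, the set of $s$
satisfying it is a union of boundedly many intervals and points, uniformly
in the parameters.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:count}]
By Lemma~\ref{lem:exit} we may use $s=W(q)$ as the parameter.

\emph{Step 1: phases and edges.} The ends of the band of $q$ move outward as
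$s$ grows, and $\Gamma^q$ decreases by Lemma~\ref{lem:sided}. So the range
of $s$ splits into $O(n)$ intervals or points, the \emph{phases}, on each of
which $\Gamma^q$ is constant and each band end stays at one level or in one
component of $(0,\infty)\setminus Z$.

An \emph{edge} is a pair of consecutive points of
$\Gamma^q\cup\{0,\infty\}$. Over all phases at most $2k$ edges occur. On an
edge $e$, the function $u^q$ is harmonic. Let $T_e(s)$ be the value at $q$
of its harmonic continuation along the side containing $e$. This is a fixed
linear combination of the values of $W$ at the supports that end $e$, so it
is continuous in $s$. It equals $s$ for the two edges at $q$, and by
concavity it does not decrease as $e$ moves away from $q$.

For $p\in\Gamma^q\setminus\{q\}$ put $I_p(s):=(T_e(s),T_{e'}(s)]$, where $e$
and $e'$ are the edges at $p$ nearer to and farther from $q$. For
$p\in\{0,\infty\}$ put $I_p(s):=(T_e(s),\infty)$. On each side these
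intervals, some possibly empty, partition $(s,\infty)$.

\emph{Step 2: states.} If $q\in\Gamma$, then $\Gamma=\Gamma^q$. Otherwise
$u(q)>s$, and on each side $u$ is the one-sided hull with the value at $q$
raised to $u(q)$. So $\Gamma=\Gamma^q\setminus(p^-,p^+)$, where $p^-<q<p^+$
are determined by $u(q)\in I_{p^-}\cap I_{p^+}$. Call $(p^-,p^+)$ the
\emph{state} at $s$.

Fix a phase and a pair $(p^-,p^+)$. Let $U(s)$ be the value at $q$ of the
harmonic function on $(p^-,p^+)$ that equals $W$ at the ends; at an end $0$
or $\infty$ we require boundedness instead. The state is $(p^-,p^+)$ if and
only if
\begin{equation}
U(s)\in I_{p^-}(s)\cap I_{p^+}(s).
\label{eq:state}
\end{equation}
Necessity is clear. Conversely, under \eqref{eq:state} this harmonic
function, continued by $u^q$, is a superharmonic majorant of $W$. It does
not exceed $u$, so it is $u$.

\emph{Step 3: within a phase, a state recurs boundedly often.} Condition
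\eqref{eq:state} is a semialgebraic condition of fixed form in $t$ and the
values of $W$ at no more than six supports. In a phase, each such value is
constant if the support is outside the band of $q$. Otherwise it is affine
in $(s,\Lambda(s))$ or in $(s,R(s))$. Also $t=R(s)/\Lambda(s)$.

If the lower end $a$ of the band stays at a level, then $\Lambda$ is affine.
Otherwise smooth fit makes $(q+s,\Lambda(s))$ a fixed linear image of
$(a^{1-\alpha_1},a^{1-\alpha_2})$. Here $s$ determines $a$ within its
level-free interval, by strict concavity of $\hat g$. The same holds for
$R$. Thus \eqref{eq:state} is expressed by one of finitely many formulas, in
which the market, the configuration and the phase enter only as real
parameters. Its solution set in the phase has at most $C_0$ components, with
$C_0$ absolute.

Apart from the ends of phases, $\Gamma$ can change only at ends of these
components. It remains to show that $O(nk)$ combinations of a phase and a
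state occur.

\emph{Step 4: counting the states.} Say that $(p^-,p^+)$ \emph{overlaps} at
$s$ if the lower end of each of $I_{p^-}(s)$, $I_{p^+}(s)$ is less than the
upper end of the other. A state overlaps wherever it occurs.

At a fixed $s$ at most $k$ pairs overlap. To see this, write the intervals
of the two sides in order as $(x_{i-1},x_i]$ and $(x'_{j-1},x'_j]$. If
$(i,j)$ and $(i_1,j_1)$ both overlapped with $i<i_1$ and $j>j_1$, we would
have $x'_{j-1}<x_i\le x_{i_1-1}<x'_{j_1}\le x'_{j-1}$. So $i+j$ determines
an overlapping pair, and this sum takes at most $k$ values. Choose a
reference point in each phase. The pairs that overlap there account for
$O(nk)$ combinations.

For any other state in the phase, one of the two overlap inequalities holds
at some point of the phase and fails at the reference point. So there are
edges $e,e'$ on opposite sides for which $T_e-T_{e'}$ has a zero in the
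phase without vanishing identically on it. Call this a \emph{crossing} of
$e$ and $e'$ in that phase. Each crossing accounts for at most two states.

An edge is \emph{inside} if both its ends lie in the band of $q$, and
\emph{outside} if neither does. In a given phase at most two edges are of
neither type. These give $O(k)$ crossings per phase, and $O(nk)$ in all. For
an outside edge, $T_e$ is a constant, the same in every phase in which $e$
is outside, by Lemma~\ref{lem:exit}(b). For an inside edge, $v$ is harmonic
from $e$ up to $q$, so $T_e$ is $q+s$ minus the value at $q$ of the harmonic
interpolant of $g$ on $e$. Thus $T_e-s$ is a constant that does not depend
on the phase.

For given edges and types, $T_e-T_{e'}$ is therefore a constant or a
constant $\pm s$, and it produces a crossing in at most one phase. There are
at most $2k$ edges, so this adds $O(k^2)$ crossings. The total is $O(nk)$.
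The argument applies to every $k\le n$, and taking $k$ near $n/2$ in the
lower bound gives the last claim of the theorem.
\end{proof}

\section{Conclusion}
\label{sec:concl}

A stronger support pays a larger premium, but it can also carry the price
sooner to a better support above. Either effect can dominate, and the two
can alternate. With two supports, Theorem~\ref{thm:two} lists every finite
sequence of entry regions that can result from strengthening the lower one.
With $n$ levels, the entry region can change on the order of $n^2$ times,
and no more, while the seller's waiting region only grows.

\paragraph{Open directions.}
\begin{enumerate}
\item[(i)] The drift. Theorem~\ref{thm:market} does not cover markets that
differ only in $\mu$.
\item[(ii)] Moderate configurations. Sections~\ref{sec:two}--\ref{sec:count}
use closely spaced levels, and Sections~\ref{sec:market}
and~\ref{sec:count} use coefficients near $\pm1$. Bounds on the spacing and
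on the coefficients may force further laws.
\end{enumerate}

\appendix
\section{An example without resistances}
\label{app:ex}

Take $\mu=-\sigma^2/2$, so that the exponents are $1\pm\lambda$ with
$\lambda=\sqrt{1+2r/\sigma^2}$. A single support at $1$ with coefficient
$\beta$ has band $(1/b,b)$, on which
\[
v(x)=x\cosh\bigl(\lambda(\log b-|\log x|)\bigr).
\]
Indeed, this function dominates $g$ and has smooth fit at both ends, and the
transmission condition reads $\tanh(\lambda\log b)=\beta/\lambda$. The
premium is $(1-\beta^2/\lambda^2)^{-1/2}-1$. For a support at $z$, the band
and the premium are multiplied by $z$. If two such bands are disjoint,
together they give $v$.

Let $L=1$, $H=36$ and $\beta_H=24/25$, and let $r\downarrow0$, so that
$\lambda\to1$. The band of $H$ tends to $(36/7,252)$, and
$W(H)\to648/7\approx92.57$. The upper end of the band of $L$ tends to
$\sqrt{\theta_L}$, and $\psi(H)/\psi(L)\to1+1295/\theta_L$. The limiting
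values at three strengths are as follows.

\begin{center}
\begin{tabular}{cccccc}
\toprule
$\beta_L$ & $\theta_L$ & band of $L$ & $W(L)$ & $W(L)\psi(H)/\psi(L)$ & $\Gamma$\\
\midrule
$3/5$ & $4$ & $(1/2,2)$ & $1/4$ & $1299/16\approx81.19$ & $\{H\}$\\
$4/5$ & $9$ & $(1/3,3)$ & $2/3$ & $2608/27\approx96.59$ & $\{L,H\}$\\
$12/13$ & $25$ & $(1/5,5)$ & $8/5$ & $2112/25=84.48$ & $\{H\}$\\
\bottomrule
\end{tabular}
\end{center}

The bands are disjoint because $5<36/7$. By \eqref{eq:ends}, $H\in\Gamma$ in
every row, since $W(L)<W(H)$, and $L\in\Gamma$ exactly when the fifth column
is at least $W(H)$. All the comparisons are strict, so the last column is
correct for every sufficiently small $r>0$.

\begin{thebibliography}{9}

\bibitem{AGHV} P.~K. Agarwal, L.~J. Guibas, J.~Hershberger and E.~Veach.
Maintaining the extent of a moving point set.
\emph{Discrete Comput. Geom.} 26 (2001), 353--374.

\bibitem{AS} L.~H.~R. Alvarez~E. and P.~Salminen.
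Timing in the presence of directional predictability: optimal stopping of
skew Brownian motion. \emph{Math. Methods Oper. Res.} 86 (2017), 377--400.

\bibitem{DK} S.~Dayanik and I.~Karatzas.
On the optimal stopping problem for one-dimensional diffusions.
\emph{Stochastic Process. Appl.} 107 (2003), 173--212.

\bibitem{vdD} L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{LL} T.~Leung and X.~Li.
Optimal mean reversion trading with transaction costs and stop-loss exit.
\emph{Int. J. Theor. Appl. Finance} 18 (2015), 1550020.

\bibitem{M} J.~Maeda.
Buying at support: the entry problem under multi-skew Brownian motion.
arXiv:2610.04990, October 2026.

\bibitem{M2} J.~Maeda.
Optimal entry and exit with support and resistance levels under multi-skew
Brownian motion. arXiv:2609.35063, version of December 2026.

\bibitem{Sam} P.~A. Samuelson.
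A summing up. \emph{Quart. J. Econ.} 80 (1966), 568--583.

\bibitem{Wil} A.~J. Wilkie.
Model completeness results for expansions of the ordered field of real
numbers by restricted Pfaffian functions and the exponential function.
\emph{J. Amer. Math. Soc.} 9 (1996), 1051--1094.

\end{thebibliography}

\end{document}
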